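\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\be}{\mathrm{be}}
\newcommand{\uu}{\mathbf{u}}

\title{Orthonormalized approximations for block Lanczos-type solvers:\\ one backward perturbation for the residual gaps\\ of all right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The residual gap of a block Lanczos-type solver for $AX=B$ is usually bounded in the Frobenius norm. Such a bound does not make the computed $X$ the solution of a nearby block system. Even if every column is backward stable, a perturbation that serves all columns may have to be larger by a factor of the order of the condition number of $A$.

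We give a scheme that stores the approximations in factored form, through an orthonormal basis, and multiplies only the vectors that extend this basis. It applies to any solver that updates approximations and residuals by common linear recursions, and it needs no additional products with $A$. After $k$ steps and $\nu$ matrix--vector products of relative accuracy $\varepsilon$, the residual gaps of all columns are explained by a single perturbation of $[A,B]$ of relative size at most $\varepsilon\sqrt{\nu}+\mathcal O(k\uu)$, provided that this quantity is small; here $\uu$ is the unit roundoff. The bound involves no condition number, recursion coefficient, or norm of an iterate. If one small singular value decomposition per step is row-wise backward stable, the solver sees only local errors of the usual form, with constants at most linear in $k$. The term $\varepsilon\sqrt{\nu}$ is optimal, including its constant, among deterministic schemes that serve arbitrary solvers without additional products.

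Hence the block system is solved in a backward stable way once the updated residual of the basis is small, and so is a bordered system that contains $A$. We prove that this residual does become small for iterative refinement when $A$ is not too ill-conditioned. For Lanczos-type solvers its convergence remains a hypothesis, which can be checked during the run.
\end{abstract}

\section{Introduction}

We consider a linear system with multiple right-hand sides,
\begin{align}
AX=B,\qquad A\in\mathbb R^{n\times n},\quad B=[\bm b_1,\dots,\bm b_s]\in\mathbb R^{n\times s}, \label{eq:sys}
\end{align}
where $A$ is large and may be nonsymmetric, and $s\ll n$. The question is whether a block solver with short recursions can be backward stable for \eqref{eq:sys} as one problem. This section explains why that is more than backward stability for each column and reviews what is known.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $U^+$ for the pseudoinverse. The symbols $\uu$ and $\fl(\cdot)$ denote the unit roundoff and a floating point result, and $[X;Y]$ is $X$ stacked on $Y$.

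\subsection{Backward error for multiple right-hand sides}

The \emph{joint backward error} of an approximation $X$ is
\begin{align}
\be(X):=\min\{\|[\Delta A,\Delta B]\| : (A+\Delta A)X=B+\Delta B\}=\bigl\|(B-AX)[X;I_s]^+\bigr\|; \label{eq:be}
\end{align}
cf.~\cite{HH92}. It is natural to scale $B$ so that $\|B\|_2\approx\|A\|_2$, although no proof below depends on this. Since
\begin{align*}
\|B\bm c-AX\bm c\|\le\be(X)\sqrt{\|X\bm c\|^2+\|\bm c\|^2}\qquad\text{for all }\bm c\in\mathbb R^s,
\end{align*}
a small value of $\be(X)$ gives a good solution for every combination of the right-hand sides, however much cancellation occurs in $X\bm c$.

Columnwise stability does not give this. For $\uu\le\sigma\le1$, let
\begin{align}
A=\begin{bmatrix}1&0\\0&\sigma\end{bmatrix},\qquad
B=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad
X=\begin{bmatrix}1&-1\\1/(\sigma+\uu)&1/\sigma\end{bmatrix}. \label{eq:ex}
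\end{align}
The first column of $X$ has backward error at most $\uu$, and the second is exact. The vector $\bm c=[\sigma+\uu;-\sigma]$ shows that nevertheless $\be(X)\ge\uu\,\mathrm{cond}_2(A)/4$. For $\sigma=\sqrt{\uu}$, half the difference of the two columns is close to $[1;-1/2]$, whereas the exact value is $[1;0]$. A backward stable solution for the right-hand side $(\bm b_1-\bm b_2)/2$ would have an error of order $\sqrt{\uu}$.

This situation arises whenever $A$ has a few small singular values that dominate all the solutions. It matters in block elimination for bordered matrices, one of the standard sources of \eqref{eq:sys}, where the wanted vector is a combination of large columns of $X$. Block elimination can then be unstable even with a backward stable solver for $A$. The known remedies use deflation or further solves \cite{Chan84,Gov91,GP93}. A related distinction is known for computed matrix inverses \cite{BX08}.

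\subsection{Block Lanczos-type solvers and the residual gap}

Block CG and BiCG \cite{OL80}, block BiCGSTAB \cite{EJS03}, and many of their relatives use the recursion formulas
\begin{align}
X_{k+1}=X_k+P_k\alpha_k,\qquad R_{k+1}=R_k-(AP_k)\alpha_k, \label{eq:two}
\end{align}
with $P_k\in\mathbb R^{n\times s}$ and $\alpha_k\in\mathbb R^{s\times s}$. Rounding errors create a residual gap $G_k:=(B-AX_k)-R_k$, which determines the attainable accuracy once $R_k$ is small. Greenbaum \cite{Gr97} bounded the gap for $s=1$. For the block case, Aihara, Imakura, and Morikuni proved the following. Here $\gamma_j:=j\uu/(1-j\uu)$, and $m$ is the largest number of nonzeros in a row of $A$.

\begin{theorem}[{\cite[Theorem~4.1]{AIM24}}]\label{th:AIM}
Let $X_0=O$, and let each direction matrix in \eqref{eq:two} be orthonormalized by Householder transformations or Givens rotations. If $\uu$ is sufficiently small in terms of $n$ and $s$, then
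\begin{align*}
\|G_k\|<(8\sqrt s\,\gamma_{m+3s}+\gamma_1)\,k\|A\|\max_{0<i\le k}\|X_i\|+k\gamma_1\max_{0<i\le k}\|R_i\|.
\end{align*}
\end{theorem}

For three-term recursions the gap can be much larger, because the recursion coefficients amplify the local errors \cite{GS00}.

\subsection{Advances in reducing the residual gap}

Reliable updating and residual replacement \cite{SV96,VY00,CD14} recompute the residual at selected steps. Ordinary residual smoothing does not improve the attainable accuracy \cite{GR01}. Cross-interactive residual smoothing (CIRS) \cite{AKI19} does so in practice, and it has global and block versions \cite{AIM22,AIM24}. The block version, Bl-CIRS, replaces the iterates in Theorem~\ref{th:AIM} by smoothed ones $Y_i$. Recent backward error analyses of preconditioned solvers \cite{BCM25,EGN25} treat one right-hand side.

None of these results controls \eqref{eq:be} at the level of $\uu$, because the matrix $X$ in \eqref{eq:ex} already has as small a residual as they aim for. The obstacle appears in a single block product. As observed in \cite[section~2]{AIM22}, $\fl(AP)$ is in general not of the form $(A+\Delta A)P$ with a small $\Delta A$. Even an explicitly computed residual therefore has a different perturbation in each column.

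We remove this obstacle without additional products. Theorem~\ref{th:main} shows that, at each step, all the updated residuals belong to one nearby pair $(A+\Delta A,B+\Delta B)$. It covers two-term recursions, three-term recursions, and smoothing alike. Theorem~\ref{th:lower} shows that its dependence on the errors in the products is the best that a deterministic scheme for arbitrary solvers can achieve with these products. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{Bounds for the gap $\|G_k\bm c\|$ of a combination of columns when $\|B\|_2=\|A\|_2$. The factor $\uu\|A\|_2$ and factors that depend only on $k$ and the dimensions are omitted.}\label{tab}
\begin{tabular}{lll}\toprule
\bf Residual & \bf Bound & \bf Additional products\\\midrule
Recursion \eqref{eq:two}, Theorem~\ref{th:AIM} & $(1+\max_{i\le k}\|X_i\|)\|\bm c\|$ & none\\
Bl-CIRS \cite{AIM24} & $(1+\max_{i\le k}\|Y_i\|)\|\bm c\|$ & none per iteration\\
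Explicitly computed & $\|\,|X_k|\,|\bm c|\,\|+\|\bm c\|$ & $s$ per evaluation\\
Algorithm~\ref{alg} ($X_k$ in factored form) & $\|X_k\bm c\|+\|\bm c\|$ & none\\\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents. Block solvers commonly orthonormalize directions or residuals \cite{Du01}, whereas we orthonormalize the approximations. Eigensolvers such as LOBPCG apply one orthogonal transformation to a basis and to its image under $A$ \cite{HL06,DSYG18}, and this is the closest earlier idea. Shooting methods orthonormalize solutions to keep them independent \cite{Co66}. Graded factorizations are used for long matrix products \cite{St95}, and a Krylov method that minimizes \eqref{eq:be} for $s=1$ is given in \cite{KS97}.

\subsection{Organization}

Section~\ref{sec:scheme} presents the scheme, and section~\ref{sec:round} contains its rounding error analysis. Section~\ref{sec:stab} derives the consequences for block systems and bordered systems. Section~\ref{sec:lower} proves the lower bound, and section~\ref{sec:end} concludes. The appendix shows how the error models are met.

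\section{Orthonormalized approximations}\label{sec:scheme}

In this section the arithmetic is exact unless we say otherwise.

\subsection{Underlying recursion formulas}

Put $M:=[-A,B]$, so that $M[X;I_s]=B-AX$. For a matrix $P$ with $n$ rows, let $\bar P:=[P;O]$ have $n+s$ rows. We treat solvers that carry a matrix $U_k\in\mathbb R^{(n+s)\times\ell_k}$ and its image $C_k=MU_k$. They start from $U_0=[O;I_s]$ and $C_0=B$, and they update both by
\begin{align}
U_{k+1}=U_kH_k+\bar P_k\alpha_k,\qquad C_{k+1}=C_kH_k-(AP_k)\alpha_k. \label{eq:gen}
\end{align}
In step $k$ the solver first supplies $P_k\in\mathbb R^{n\times s_k}$, where $0\le s_k\le s$, and receives $AP_k$. It then chooses $H_k$ and $\alpha_k$. We assume nothing about the ranks or norms of these matrices, or about how they are chosen. In particular, $P_k$ may come from a variable right preconditioner. Let
\begin{align*}
\ell_k\le\ell\le n\ \text{ for all }k,\qquad d:=\ell+s,\qquad \nu_k:=s_0+\dots+s_{k-1}.
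\end{align*}
Thus $\nu_k$ is the number of matrix--vector products in the first $k$ steps.

The formulas \eqref{eq:two} are the case $H_k=I_s$. Block residual smoothing \cite{Jb99} with a parameter matrix $\eta$ is a step with $s_k=0$ and
\begin{align*}
U_k=\begin{bmatrix}X&Y\\I_s&I_s\end{bmatrix},\qquad H_k=\begin{bmatrix}I_s&\eta\\O&I_s-\eta\end{bmatrix}.
\end{align*}
A three-term recursion keeps two consecutive approximations in $U_k$. An auxiliary direction matrix $Z$ whose image is updated recursively is kept as the columns $\bar Z$.

\subsection{Orthonormalization strategy}

We do not store $U_k$. We store a column-orthonormal matrix $Q_k$, its image $W_k=MQ_k$, and a small matrix $\Xi_k$ such that
\begin{align}
U_k=Q_k\Xi_k,\qquad C_k=W_k\Xi_k. \label{eq:rep}
\end{align}
When $P_k$ arrives, we extend $Q_k$ by $s_k$ columns so that its range contains that of $\bar P_k$. Only the new columns are multiplied by $M$, and $AP_k$ is assembled from the stored images. When the coefficients arrive, a singular value decomposition (SVD) of order at most $d$ compresses the basis again.

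Algorithm~\ref{alg} gives the details. A step costs $s_k$ products with $A$, as in \eqref{eq:gen}, and $\mathcal O(nd^2)$ other operations. The storage is $\mathcal O(nd)$. For $\ell=\mathcal O(s)$, these orders are those of Bl-CIRS.

\begin{algorithm}[t]
\caption{Recursion \eqref{eq:gen} with orthonormalized approximations.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Q_0:=[O;I_s]$, $W_0:=B$, and $\Xi_0:=I_s$.
\FOR{$k=0,1,2,\dots$}
\STATE Receive $P_k$ from the solver.
\STATE Let $Q_k'$ be the last $s_k$ columns of the thin Householder Q-factor of $[Q_k,\bar P_k]$.
\STATE $\tilde Q_k=[Q_k,Q_k'],\quad T_k=\tilde Q_k^\top\bar P_k$
\STATE Compute $W_k'=MQ_k'$ explicitly and set $\tilde W_k=[W_k,W_k']$.
\STATE Pass $D_k=-\tilde W_kT_k$ to the solver as $AP_k$, and receive $H_k$ and $\alpha_k$.
\STATE $Z_k=[\Xi_k;O]H_k+T_k\alpha_k$
\STATE Compute a thin SVD $Z_k=\Omega_k\Sigma_kV_k^\top$ and set $\Xi_{k+1}=\Sigma_kV_k^\top$.
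\STATE $Q_{k+1}=\tilde Q_k\Omega_k,\quad W_{k+1}=\tilde W_k\Omega_k$
\STATE Pass $W_{k+1}\Xi_{k+1}$ to the solver as $C_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see why the scheme works, suppose that only line~6 is inexact, with an error of at most $\tau$ in each column. Then
\begin{align*}
MQ_{k+1}-W_{k+1}=[MQ_k-W_k,\ MQ_k'-W_k']\,\Omega_k.
\end{align*}
Old and new errors occupy different columns, and $\|\Omega_k\|_2\le1$. They therefore add in squares:
\begin{align}
\|MQ_k-W_k\|\le\tau\sqrt{\nu_k}. \label{eq:ideal}
\end{align}
All growth and cancellation in the recursion are confined to $\Xi_k$, which is common to both formulas in \eqref{eq:rep}.

\subsection{A specific Lanczos-type solver}

The solver needs no reformulation. Write $\mathbf{mult}(P)$ for lines~3--7 and $\mathbf{update}(H,\alpha)$ for lines~8--11, and let $\mathbf{qf}$ denote a thin Q-factor. Given a shadow residual $R^\bullet$ and starting from $R=B$ and $P=\mathbf{qf}(B)$, one iteration of block BiCGSTAB is
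\begin{align*}
&D=\mathbf{mult}(P), &&\alpha=({R^\bullet}^\top D)^{-1}{R^\bullet}^\top R, &&R'=\mathbf{update}(I_s,\alpha),\\
&D'=\mathbf{mult}(R'), &&\omega=\mathrm{tr}({D'}^\top R')/\|D'\|^2, &&R=\mathbf{update}(I_s,\omega I_s),\\
& &&\beta=({R^\bullet}^\top D)^{-1}{R^\bullet}^\top D', &&P=\mathbf{qf}(R-(P-\omega D)\beta).
\end{align*}
It uses two block products with $A$ and none with $A^\top$. Section~\ref{sec:stab} shows that $\|W_k\|$ is the quantity to use in the stopping criterion.

\section{Rounding error analysis for the residual gap}\label{sec:round}

From now on, the matrices in Algorithm~\ref{alg} are the computed ones. We define $U_k$ and $C_k$ by the exact products \eqref{eq:rep}, and we partition $U_k=[X_k;\Gamma_k]$, where $\Gamma_k$ has $s$ rows. For \eqref{eq:two}, $\Gamma_k$ would equal $I_s$ in exact arithmetic.

We state the main result first and prove it in section~\ref{sec:proof}. It uses the error models (E1)--(E5) of section~\ref{sec:model}. In these, $\varepsilon$ is the relative accuracy of the products with $M$, and $\delta=\mathcal O(nd^{3/2}\uu)$ is that of the other operations. Put
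\begin{align*}
\theta_k:=\varepsilon\sqrt{\nu_k}+2k\delta,\qquad \lambda_k:=(2\sqrt d+4k)\delta.
\end{align*}

\begin{theorem}\label{th:main}
Run $k\ge1$ steps of Algorithm~\ref{alg} with arbitrary floating point matrices $P_j$, $H_j$, and $\alpha_j$. Assume {\rm(E1)--(E4)}, $k\delta\le1/100$, and $\varepsilon\sqrt{\nu_k}\le1/10$.
\begin{enumerate}
\item[\rm(a)] We have $\|Q_k^\top Q_k-I\|_2\le4k\delta$ and $\|MQ_k-W_k\|\le\theta_k\|M\|_2$. There is a matrix $E_k=[-\Delta A_k,\Delta B_k]$ such that $W_k=(M+E_k)Q_k$ and
\begin{align}
C_k=(B+\Delta B_k)\Gamma_k-(A+\Delta A_k)X_k,\qquad \|[\Delta A_k,\Delta B_k]\|\le\theta_k\|M\|_2. \label{eq:main}
\end{align}
\item[\rm(b)] If {\rm(E5)} also holds, then for every $j<k$,
\begin{align}
\|D_j-AP_j\|&\le4\theta_k\|M\|_2\|P_j\|, \label{eq:lD}\\
\|C_{j+1}-(C_jH_j-D_j\alpha_j)\|&\le\lambda_k\bigl(\|C_j\|\|H_j\|+\|M\|_2\|P_j\|\|\alpha_j\|\bigr), \label{eq:lC}\\
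\|U_{j+1}-(U_jH_j+\bar P_j\alpha_j)\|&\le\lambda_k\bigl(\|U_j\|\|H_j\|+\|P_j\|\|\alpha_j\|\bigr), \label{eq:lU}\\
\|\Gamma_{j+1}-\Gamma_jH_j\|&\le\lambda_k\bigl(\|\Gamma_j\|\|H_j\|+\|P_j\|\|\alpha_j\|\bigr). \label{eq:lG}
\end{align}
The matrix passed to the solver in line~11 differs from $C_{j+1}$ by at most $\delta\|C_{j+1}\|$.
\end{enumerate}
\end{theorem}

Part (a) requires neither that $A$ be nonsingular nor that $P_j$ or $U_j$ have full rank. Part (b) says that the solver sees local errors of the same normwise form as in a direct implementation of \eqref{eq:gen}, with constants that grow at most linearly in $k$. In particular, \eqref{eq:lC} has no term of order $\uu\|A\|\|X_j\|$ or $\uu\|B\|$. Residual replacement introduces such terms, and they can disturb convergence when the residual is small \cite{VY00}.

\subsection{Error models for matrix computations}\label{sec:model}

As in \cite{AIM24,Ch26}, we state the models at the level of matrix operations. We ignore underflow and overflow, assume that $B$ is a floating point matrix, and write $\bm e_i$ for a column of an identity matrix.

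\begin{enumerate}
\item[(E1)] Each column $\bm q$ of $Q_j'$ and the corresponding column $\bm w$ of $W_j'$ satisfy $\|M\bm q-\bm w\|\le\varepsilon\|M\|_2\|\bm q\|$.
\item[(E2)] A product with inner dimension at most $d$ satisfies $|\fl(FK)-FK|\le\gamma_d|F||K|$, and $2d\gamma_d\le\delta$. Line~8 counts as one such product.
\item[(E3)] If $\chi_j:=\|Q_j^\top Q_j-I\|_2\le1/10$, then
\begin{align*}
\|\tilde Q_j^\top\tilde Q_j-I\|_2\le\chi_j+\delta,\qquad \|\bar P_j-\tilde Q_jT_j\|\le(\chi_j+\delta)\|P_j\|.
\end{align*}
\item[(E4)] The matrix $\Omega_j$ has at most $\ell_{j+1}$ columns, and $\|\Omega_j^\top\Omega_j-I\|_2\le\delta$.
\item[(E5)] We have $\Xi_{j+1}=\Sigma_jV_j^\top$ for some nonnegative diagonal $\Sigma_j$ and some $V_j$ with $\|V_j^\top V_j-I\|_2\le\delta$, and
\begin{align*}
\|\bm e_i^\top(Z_j-\Omega_j\Xi_{j+1})\|\le\delta\|\bm e_i^\top Z_j\|\qquad\text{for every row }i.
\end{align*}
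\end{enumerate}

An ordinary sparse product satisfies (E1) with $\varepsilon=\gamma_{m+s}\|\,|M|\,\|_2/\|M\|_2$, and (E1) also permits much less accurate products. Standard algorithms satisfy (E2)--(E4) in working precision. The row-wise condition (E5) asks for more than a standard SVD provides, but it can always be met at a cost independent of $n$. See Appendix~\ref{app}.

In the proofs we take $\|M\|_2=1$. This loses nothing, because dividing $M$ and all the images by $\|M\|_2$ preserves the inequalities (E1)--(E5). Note also that $\gamma_d\le\delta/4$, since $d\ge2$.

\subsection{Errors in the basis and its image}

\begin{lemma}\label{lm:basis}
Under the assumptions of Theorem~\ref{th:main}{\rm(a)}, put $\mu:=\varepsilon\sqrt{\nu_k}+1.6k\delta\le0.12$. Then $\chi_j\le4j\delta$ and $\|MQ_j-W_j\|\le\mu$ for $j\le k$. For $j<k$,
\begin{gather*}
\|M\tilde Q_j-\tilde W_j\|\le\mu,\qquad \|\tilde Q_j\|_2\le1.02,\qquad \|\tilde W_j\|_2\le1.14,\\
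\|\bar P_j-\tilde Q_jT_j\|\le4k\delta\|P_j\|,\qquad \|T_j\|\le1.07\|P_j\|.
\end{gather*}
\end{lemma}

\begin{proof}
By (E4), $\|\Omega_j\|_2\le1+\delta/2\le1.005$. Thus (E2) gives, for any $F$ with at most $d$ columns,
\begin{align}
\|\fl(F\Omega_j)-F\Omega_j\|\le\gamma_d\|F\|\|\Omega_j\|\le d\gamma_d\|F\|_2\|\Omega_j\|_2\le0.51\,\delta\|F\|_2. \label{eq:rot}
\end{align}

We first treat the basis. We have $\chi_0=0$. Suppose that $j<k$ and $\chi_j\le4j\delta$. Then $\chi_j+\delta\le4k\delta\le0.04$, so by (E3) the singular values of $\tilde Q_j$ lie in $[0.979,1.02]$. The bound for $\bar P_j-\tilde Q_jT_j$ also follows from (E3), and it gives $\|T_j\|\le1.04\|P_j\|/0.979\le1.07\|P_j\|$. By \eqref{eq:rot}, $Q_{j+1}$ is within $0.53\delta$ of $\tilde Q_j\Omega_j$, whose spectral norm is at most $1.03$. Hence
\begin{align*}
\chi_{j+1}\le(1+\delta)(\chi_j+\delta)+\delta+2(1.03)(0.53\delta)+(0.53\delta)^2\le\chi_j+4\delta.
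\end{align*}
This proves all the statements that do not involve the images.

For the images, put $\hat\varepsilon:=(1+2k\delta)\varepsilon$ and
\begin{align*}
g_j:=(1+\delta/2)^j\bigl(\hat\varepsilon\sqrt{\nu_j}+1.2j\delta\bigr).
\end{align*}
The sequence $g_j$ is nondecreasing, and
\begin{align*}
g_k\le(1+3k\delta)\varepsilon\sqrt{\nu_k}+1.21k\delta\le\mu.
\end{align*}
We show by induction that $\|MQ_j-W_j\|\le g_j$. This holds for $j=0$ because $MQ_0=W_0$. Suppose that it holds for some $j<k$. The columns of $Q_j'$ have norm at most $1+2k\delta$, so (E1) gives
\begin{align*}
\|M\tilde Q_j-\tilde W_j\|\le\bigl(g_j^2+s_j\hat\varepsilon^2\bigr)^{1/2}\le(1+\delta/2)^j\bigl(\hat\varepsilon\sqrt{\nu_{j+1}}+1.2j\delta\bigr)\le\mu.
\end{align*}
Here we used $\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b$ for $b\ge0$. It follows that $\|\tilde W_j\|_2\le1.02+\mu\le1.14$. Applying \eqref{eq:rot} to both products in line~10, we obtain
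\begin{align*}
\|MQ_{j+1}-W_{j+1}\|\le(1+\delta/2)\|M\tilde Q_j-\tilde W_j\|+0.51\delta(1.02+1.14)\le g_{j+1},
\end{align*}
which completes the induction.
\end{proof}

\subsection{Local errors in recursion formulas}

The difficulty in part (b) is that $\|C_j\|$ can be far smaller than $\|W_j\|\|\Xi_j\|$. Moreover, the small columns of $W_j$ are mixed with the columns of $W_j'$, which are not small. Normwise estimates for the factors are therefore insufficient, and we pair each column of the left factor with a row of the right factor. Expanding a product into terms of rank one gives
\begin{align}
\|FK\|\le\|\,|F||K|\,\|\le\sum_i\|F\bm e_i\|\|\bm e_i^\top K\|. \label{eq:pair}
\end{align}

For $K=\Xi_j$ this estimate loses little. By (E5), or by $\Xi_0=I_s$, we can write $\Xi_j=\Sigma V^\top$, where $\Sigma$ is diagonal and the singular values of $V$ lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Therefore, for every $F$,
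\begin{align}
\sum_i\|F\bm e_i\|\|\bm e_i^\top\Xi_j\|\le\sqrt{1+\delta}\sum_i\|F\Sigma\bm e_i\|\le\sqrt{(1+\delta)d}\,\|F\Sigma\|\le1.02\sqrt d\,\|F\Xi_j\|. \label{eq:graded}
\end{align}
This is the reason for using an SVD in line~9.

\begin{lemma}\label{lm:local}
Under the assumptions of Theorem~\ref{th:main}{\rm(b)}, let $j<k$, and let $F$ be $\tilde W_j$, $\tilde Q_j$, or the last $s$ rows of $\tilde Q_j$. Write $F=[F_1,F_2]$, where $F_2$ has $s_j$ columns. Then
\begin{align*}
\bigl\|\fl(F\Omega_j)\,\Xi_{j+1}-(F_1\Xi_jH_j+FT_j\alpha_j)\bigr\|\le2\sqrt d\,\delta\bigl(\|F_1\Xi_j\|\|H_j\|+\|P_j\|\|\alpha_j\|\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $Z^\circ:=[\Xi_j;O]H_j+T_j\alpha_j$ be the exact result of line~8, and let $\Delta F:=\fl(F\Omega_j)-F\Omega_j$. The matrix to be bounded is
\begin{align}
F(\Omega_j\Xi_{j+1}-Z^\circ)+\Delta F\,\Xi_{j+1}. \label{eq:split}
\end{align}
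Define
\begin{align*}
\zeta_i:=\|\bm e_i^\top[\Xi_j;O]\|\|H_j\|+\|\bm e_i^\top T_j\|\|\alpha_j\|,\qquad \phi:=\sum_i\|F\bm e_i\|\zeta_i.
\end{align*}
Row $i$ of $Z^\circ$ has norm at most $\zeta_i$. By (E2), row $i$ of $Z_j-Z^\circ$ has norm at most $\gamma_d\zeta_i$. Hence (E5) gives
\begin{align*}
\|\bm e_i^\top(\Omega_j\Xi_{j+1}-Z^\circ)\|\le\bigl(\gamma_d+\delta(1+\gamma_d)\bigr)\zeta_i\le1.26\,\delta\zeta_i.
\end{align*}
By \eqref{eq:pair}, the first term of \eqref{eq:split} has norm at most $1.26\delta\phi$.

The same row estimate shows that
\begin{align*}
\|\bm e_i^\top\Omega_j\Sigma_j\|\le(1-\delta)^{-1/2}\|\bm e_i^\top\Omega_j\Xi_{j+1}\|\le1.02\,\zeta_i.
\end{align*}
Since $\Sigma_j$ is nonnegative and diagonal, (E2) yields $|\Delta F\,\Sigma_j|\le\gamma_d|F||\Omega_j\Sigma_j|$. Using \eqref{eq:pair} again, we bound the second term by
\begin{align*}
\|\Delta F\,\Xi_{j+1}\|\le\sqrt{1+\delta}\,\|\Delta F\,\Sigma_j\|\le1.03\,\gamma_d\phi\le0.26\,\delta\phi.
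\end{align*}

Finally, \eqref{eq:graded}, the Cauchy--Schwarz inequality, and Lemma~\ref{lm:basis} give
\begin{align*}
\phi\le1.02\sqrt d\,\|F_1\Xi_j\|\|H_j\|+\|F\|\|T_j\|\|\alpha_j\|\le1.22\sqrt d\,\bigl(\|F_1\Xi_j\|\|H_j\|+\|P_j\|\|\alpha_j\|\bigr).
\end{align*}
The claim follows from $1.52\times1.22<2$.
\end{proof}

\subsection{Bound for the residual gap}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) The first two bounds are in Lemma~\ref{lm:basis}. They show that $Q_k$ has full column rank and that $\|Q_k^+\|_2\le(1-4k\delta)^{-1/2}\le1+2.1k\delta$. Put $E_k:=(W_k-MQ_k)Q_k^+$. Then $W_k=(M+E_k)Q_k$ and
\begin{align*}
\|E_k\|\le\mu+2.1k\delta\mu\le\varepsilon\sqrt{\nu_k}+(1.6+0.26)k\delta\le\theta_k.
\end{align*}
Multiplying $W_k=(M+E_k)Q_k$ by $\Xi_k$ gives \eqref{eq:main}.

(b) By (E2) and Lemma~\ref{lm:basis},
\begin{align}
\|D_j+\tilde W_jT_j\|\le\gamma_d\|\tilde W_j\|\|T_j\|\le0.61\,\delta\|P_j\|. \label{eq:Dr}
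\end{align}
Since $M\bar P_j=-AP_j$, we also have
\begin{align*}
\|\tilde W_jT_j+AP_j\|\le\|(\tilde W_j-M\tilde Q_j)T_j\|+\|M(\tilde Q_jT_j-\bar P_j)\|\le(1.07\theta_k+4k\delta)\|P_j\|.
\end{align*}
As $2k\delta\le\theta_k$, these two bounds imply \eqref{eq:lD}.

Lemma~\ref{lm:local} with $F=\tilde W_j$, together with \eqref{eq:Dr}, gives \eqref{eq:lC}. The other two choices of $F$, together with $\|\bar P_j-\tilde Q_jT_j\|\le4k\delta\|P_j\|$, give \eqref{eq:lU} and \eqref{eq:lG}; recall that the last $s$ rows of $\bar P_j$ vanish. By \eqref{eq:pair} and \eqref{eq:graded}, the rounding error in line~11 is at most $1.02\sqrt d\,\gamma_d\|C_{j+1}\|\le\delta\|C_{j+1}\|$.
\end{proof}

\section{Backward stability}\label{sec:stab}

Throughout this section, the assumptions of Theorem~\ref{th:main}(a) are in force and $\ell_k=s$. A solver that carries more columns can select the $s$ wanted ones by a final step without a product.

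\subsection{The block system}

Partition $Q_k=[Q_k^{(1)};Q_k^{(2)}]$ in the same way as $U_k$. If $\Gamma_k=Q_k^{(2)}\Xi_k$ is nonsingular, then $Q_k$ has exactly $s$ columns by (E4), and both factors are nonsingular. The approximation delivered by the scheme is
\begin{align*}
\widehat X_k:=X_k\Gamma_k^{-1}=Q_k^{(1)}\bigl(Q_k^{(2)}\bigr)^{-1},
\end{align*}
and it is kept in this factored form. Its updated residual is $C_k\Gamma_k^{-1}$. By \eqref{eq:main}, its residual gap equals $\Delta A_k\widehat X_k-\Delta B_k$, which gives the last row of Table~\ref{tab}.

\begin{corollary}\label{co:be}
If $\Gamma_k$ is nonsingular, then
\begin{align*}
\be(\widehat X_k)\le\theta_k\|M\|_2+\min\bigl\{1.03\|W_k\|,\ \|\Gamma_k^{-1}\|_2\|C_k\|\bigr\}.
\end{align*}
For the recursion \eqref{eq:two}, suppose that {\rm(E5)} holds and that
\begin{align}
\lambda_k\Bigl(2ks+\sum_{j<k}\|P_j\|\|\alpha_j\|\Bigr)\le\frac12. \label{eq:drift}
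\end{align}
Then $\Gamma_k$ is nonsingular, and $\be(\widehat X_k)\le\theta_k\|M\|_2+2\|C_k\|$.
\end{corollary}

\begin{proof}
The matrices $[\widehat X_k;I_s]$ and $Q_k$ have the same range. Hence \eqref{eq:be} gives
\begin{align*}
\be(\widehat X_k)=\|MQ_kQ_k^+\|\le\|E_k\|+\|W_kQ_k^+\|.
\end{align*}
We have $\|Q_k^+\|_2\le1.03$. Also, $W_kQ_k^+=C_kU_k^+$ and $\|U_k^+\|_2\le\|\Gamma_k^{-1}\|_2$. This proves the first bound.

Now let $H_j=I_s$. As long as $\|\Gamma_j-I_s\|\le1/2$, we have $\|\Gamma_j\|\|H_j\|\le2s$. Thus \eqref{eq:lG} and \eqref{eq:drift} give $\|\Gamma_j-I_s\|\le1/2$ for all $j\le k$ by induction, and so $\|\Gamma_k^{-1}\|_2\le2$.
\end{proof}

If $\|B\|_2\approx\|A\|_2$ and \eqref{eq:drift} holds, the customary criterion that the updated residual be of order $\uu\|B\|$ therefore gives a joint backward error of order $\theta_k\|A\|_2$. A criterion based on $\|W_k\|$ does not need \eqref{eq:drift}.

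To obtain the solution for a right-hand side $B\bm c$, one solves $Q_k^{(2)}\bm y=\bm c$ by a backward stable method and forms $\bm x=\fl(Q_k^{(1)}\bm y)$. Then $[\bm x;\bm c]$ is within $\mathcal O(\uu)\|\bm y\|$ of $Q_k\bm y$, so these operations add only $\mathcal O(\uu)\|M\|_2$ to the backward error. Rounding the entries of $\widehat X_k$ before combining its columns would not have this property.

\subsection{A case with guaranteed convergence}

Part (b) of Theorem~\ref{th:main} lets a convergence argument that tolerates local errors carry over to the scheme. We show this for iterative refinement with an arbitrary inner solver of low accuracy.

\begin{corollary}\label{co:ir}
Assume {\rm(E5)}, let $A$ be nonsingular, and put $\kappa:=\|M\|_2\|A^{-1}\|_2$. Let $H_j=\alpha_j=I_s$. Let $R_j$ be the residual passed to the solver, with $R_0=B$, and suppose that $\|R_j-AP_j\|\le\|R_j\|/4$ for $j<k$. If $s(\kappa+k)(4\theta_k+\lambda_k)\le1/10$, then
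\begin{align*}
\be(\widehat X_k)\le\theta_k\|M\|_2+2^{1-k}\|B\|.
\end{align*}
\end{corollary}

\begin{proof}
Let $\|M\|_2=1$. Since $\|R_j-C_j\|\le\delta\|C_j\|$, we have $\|C_j-AP_j\|\le0.27\|C_j\|$ and $\|P_j\|\le1.27\kappa\|C_j\|$. By \eqref{eq:lD}, \eqref{eq:lC}, and $\kappa\ge1$,
\begin{align*}
\|C_{j+1}\|\le\bigl(0.27+2.27\kappa\sqrt s\,(4\theta_k+\lambda_k)\bigr)\|C_j\|\le\tfrac12\|C_j\|.
\end{align*}
Thus $\|C_j\|\le2^{-j}\|B\|\le2^{-j}\sqrt s$, and $\sum_j\|P_j\|\|\alpha_j\|\le2.54\kappa s$. Therefore \eqref{eq:drift} holds, and Corollary~\ref{co:be} applies.
\end{proof}

The condition number restricts the range of validity, but it does not appear in the final accuracy.

\subsection{Bordered systems}

Consider a system with floating point data and a border of width $s-1\ge1$,
\begin{align*}
\mathcal A\bm y=\bm b,\qquad \mathcal A=\begin{bmatrix}A&B_1\\L_1&L_2\end{bmatrix},\quad \bm b=\begin{bmatrix}\bm f\\\bm g\end{bmatrix}.
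\end{align*}
Put $B:=[-B_1,\bm f]$ and $L:=[-L_1,-L_2,\bm g]$, so that $[-\mathcal A,\bm b]=[M;L]$. Run a block solver for $AX=B$ with Algorithm~\ref{alg}, and suppose that $Q_k$ has $s$ columns. Let $\bm c$ be the last column of the computed full Householder Q-factor of $\fl(LQ_k)^\top\in\mathbb R^{s\times(s-1)}$. Form $\bm z=\fl(Q_k\bm c)$, and obtain $\widehat{\bm y}$ by dividing the other entries of $\bm z$ by its last entry $z_{n+s}$.

\begin{corollary}\label{co:border}
If $z_{n+s}\ne0$ and $\uu$ is sufficiently small in terms of $n$ and $s$, then $(\mathcal A+\Delta\mathcal A)\widehat{\bm y}=\bm b+\Delta\bm b$ with
\begin{align*}
\|[\Delta\mathcal A,\Delta\bm b]\|\le2\bigl(\theta_k\|M\|_2+\|W_k\|\bigr)+\mathcal O(\uu)\|[\mathcal A,\bm b]\|.
\end{align*}
The implied constant is bounded by a polynomial in $n$ and $s$ and does not depend on the conditioning of $A$.
\end{corollary}

\begin{proof}
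The standard bounds for matrix products and Householder QR \cite[sections~3.5 and 19.3]{Hi02} give $\|\bm c\|=1+\mathcal O(\uu)$ and $\|LQ_k\bm c\|=\mathcal O(\uu)\|L\|$. The vector $\bm z':=z_{n+s}[\widehat{\bm y};1]$ satisfies $\|\bm z'-Q_k\bm c\|=\mathcal O(\uu)$, and hence $\|\bm z'\|\ge0.9$. By Theorem~\ref{th:main}(a), $\|MQ_k\bm c\|\le(\theta_k\|M\|_2+\|W_k\|)\|\bm c\|$. The matrix
\begin{align*}
[-\Delta\mathcal A,\Delta\bm b]:=-[M;L]\,\bm z'{\bm z'}^\top/\|\bm z'\|^2
\end{align*}
therefore has the required properties.
\end{proof}

Thus one block solve that makes $\|W_k\|$ small is enough. No approximate null vectors of $A$ and no solves with $A^\top$ are required.

\section{Lower bound for the residual gap}\label{sec:lower}

We now show that the factor $\sqrt{\nu_k}$ cannot be improved. Consider the recursion \eqref{eq:two} with $X_0=O$. By an \emph{updating scheme} we mean a deterministic procedure, with exact arithmetic and unlimited storage, that works under the following rules.

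\begin{itemize}
\item It knows $B$. It learns about $A$ only by submitting vectors $\bm v$ and receiving $A\bm v$ with an error of norm at most $\tau\|\bm v\|$.
\item It may submit up to $p$ vectors before the first step.
\item In step $j$, it receives $P_j\in\mathbb R^{n\times s}$ and submits at most $s$ vectors of its choice. It then receives $\alpha_j$ and reports a residual $R_{j+1}$ for $X_{j+1}=X_j+P_j\alpha_j$.
\end{itemize}

The products precede $\alpha_j$ because a general solver needs $AP_j$ to determine $\alpha_j$. Let $\bm x_i$ and $\bm r_i$ be the first columns of $X_i$ and $R_i$. By \eqref{eq:ideal}, Algorithm~\ref{alg} is an updating scheme with $p=0$ that guarantees
\begin{align*}
\|\bm b_1-A\bm x_i-\bm r_i\|\le\tau\sqrt{ks}\,\sqrt{1+\|\bm x_i\|^2}\qquad\text{for all }i\le k.
\end{align*}
No updating scheme guarantees a smaller constant, even for this one column.

\begin{theorem}\label{th:lower}
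Let $k,s\ge1$, $n\ge p+2ks$, $\tau>0$, and $0<\rho<1$, and let $A_0$ and $B$ be arbitrary. For every updating scheme, there are a matrix $A$ with $\|A-A_0\|_2\le\tau k\sqrt s$, admissible errors in the products, column-orthonormal directions $P_j$, coefficients $\alpha_j$, and an index $i\le k$ such that
\begin{align*}
\|\bm b_1-A\bm x_i-\bm r_i\|\ge\rho\,\tau\sqrt{ks}\,\sqrt{1+\|\bm x_i\|^2}.
\end{align*}
\end{theorem}

\begin{proof}
We answer each submitted vector $\bm v$ by $A_0\bm v$. Call $\bm f\in\mathbb R^n$ \emph{hidden} if $|\bm f^\top\bm v|\le\|\bm v\|$ for all vectors submitted so far. If $\bm f$ is hidden, our answers are admissible for both matrices $A_\pm:=A_0\pm\tau\bm e_1\bm f^\top$. The scheme reports the same $\bm r_i$ for both, so for one of them the gap is at least $\tau|\bm f^\top\bm x_i|$. It is therefore enough to find a run and a hidden $\bm f$ with
\begin{align}
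\|\bm f\|\le k\sqrt s,\qquad |\bm f^\top\bm x_i|\ge\rho\sqrt{ks}\,\sqrt{1+\|\bm x_i\|^2}. \label{eq:goal}
\end{align}

In step $j$, choose a column-orthonormal $P_j$ that is orthogonal to all earlier directions and all vectors submitted earlier. The assumption on $n$ makes this possible. Let $V_j\in\mathbb R^{n\times s}$ contain the normalized nonzero vectors submitted in step $j$, padded with zero columns. The matrix
\begin{align*}
N_j:=[P_0,\dots,P_j]^\top[V_0,\dots,V_j]
\end{align*}
is block upper triangular. Its last diagonal block $K_j:=P_j^\top V_j$ satisfies $\|K_j\|^2\le s$. A vector $[P_0,\dots,P_j]\bm g$ is hidden whenever $\|N_j^\top\bm g\|_\infty\le1$.

Fix $t>0$ with $t\ge\rho\sqrt{1+t^2}$. If $K_j$ is singular, we stop the run. Otherwise we take $\alpha_j=t\bm a_j\bm e_1^\top$, with a unit vector $\bm a_j$ chosen as follows. The mean of $\|K_j\bm\sigma\|^2$ over $\bm\sigma\in\{-1,1\}^s$ is $\|K_j\|^2$, so some $\bm\sigma$ has $\|K_j\bm\sigma\|\le\sqrt s$. Let $\bm a_j=\pm K_j\bm\sigma/\|K_j\bm\sigma\|$. For either sign, $\|K_j^{-1}\bm a_j\|_1\ge\sqrt s$. By block triangularity,
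\begin{align*}
\bm\xi_j:=N_j^{-1}[\bm a_0;\dots;\bm a_j]=[\bm\xi_{j-1}\pm\bm h;\ K_j^{-1}\bm a_j]
\end{align*}
for a vector $\bm h$ that does not depend on the sign; here $\bm\xi_{-1}$ is empty. We choose the sign so that $\|\bm\xi_{j-1}\pm\bm h\|_1\ge\|\bm\xi_{j-1}\|_1$. Then $\|\bm\xi_j\|_1\ge\|\bm\xi_{j-1}\|_1+\sqrt s$.

Suppose that all $k$ steps are completed. Put $\bm g:=N_{k-1}^{-\top}\mathrm{sign}(\bm\xi_{k-1})$ and $\bm f:=[P_0,\dots,P_{k-1}]\bm g$. Then $\bm f$ is hidden, $\|\bm x_k\|=t\sqrt k$, and
\begin{align*}
\bm f^\top\bm x_k=t\|\bm\xi_{k-1}\|_1\ge tk\sqrt s=\sqrt{ks}\,\|\bm x_k\|.
\end{align*}
If $\|\bm f\|\le k\sqrt s$, this proves \eqref{eq:goal} with $i=k$.

Two cases remain: $\|\bm f\|>k\sqrt s$, or the run stopped at a singular $N_j$. In the first case we scale $\bm g$ down, and in the second we scale a null vector of $N_j^\top$. In both we obtain a hidden vector $\bm f=\sum_lP_l\bm g_l$ with at most $k$ terms and with $\|\bm f\|=k\sqrt s$. One of the terms has $\|\bm g_l\|\ge\sqrt{ks}$.

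Repeat the run up to step $l$, and end it there with $\alpha_l=t'\bm g_l\bm e_1^\top$. The scheme is deterministic and submits its vectors before it sees $\alpha_l$, so $\bm f$ is still hidden. As $t'\to\infty$,
\begin{align*}
\frac{\bm f^\top\bm x_{l+1}}{\sqrt{1+\|\bm x_{l+1}\|^2}}\longrightarrow\|\bm g_l\|\ge\sqrt{ks}.
\end{align*}
Hence \eqref{eq:goal} holds with $i=l+1$ for large $t'$.
\end{proof}

The theorem concerns schemes that must serve arbitrary directions and coefficients. It does not exclude a smaller gap for a particular solver, for example one that determines $\alpha_j$ before the product, as the smoothed block BiCGSTAB of \cite{AIM24} does.

\section{Concluding remarks}\label{sec:end}

Keeping an orthonormal basis of the approximations turns the residual gap of any recursion of the form \eqref{eq:gen} into one small perturbation of $[A,B]$, common to all right-hand sides. No additional products are needed, and the contribution of the errors in the products matches the lower bound of Theorem~\ref{th:lower}. A small value of $\|W_k\|$ then certifies backward stability for the block system and for bordered systems built on it.

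Three limitations remain. We have not proved that the updated residual of a Lanczos-type solver converges in finite precision; Theorem~\ref{th:main}(b) only shows that its local errors keep their usual form, with larger constants. We do not know whether the term $2k\delta$ is optimal. Finally, this study is theoretical, and the practical cost of the additional orthonormalization has yet to be measured.

\appendix
\section{Realization of the error models}\label{app}

Model (E2) is the standard bound for matrix products \cite[section~3.5]{Hi02}, and the usual SVD algorithms satisfy (E4). We verify (E3) and (E5), assuming that $nd^{3/2}\uu$ is sufficiently small. The step index is omitted.

\emph{Model (E3).} Householder QR is columnwise backward stable, whatever the rank of its input, and its computed Q-factor is close to the exact Q-factor of the perturbed matrix \cite[Theorem~19.4 and the discussion after it]{Hi02}. Hence there are a column-orthonormal matrix $[\Theta_1,\Theta_2]$ and an upper triangular matrix $K$ such that
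\begin{align*}
[Q+\Delta_1,\ \bar P+\Delta_2]=[\Theta_1,\Theta_2]K,\qquad \|\Delta_1\|+\|Q'-\Theta_2\|\le\delta_0,\qquad \|\Delta_2\|\le\delta_0\|P\|,
\end{align*}
where $\delta_0=\mathcal O(nd^{3/2}\uu)$. Put $S:=[Q+\Delta_1,\Theta_2]$. Its two blocks are orthogonal to each other, so $\|S^\top S-I\|_2\le\chi+\mathcal O(\delta_0)$. Since $\|S-\tilde Q\|\le\delta_0$, the first inequality of (E3) follows.

The matrix $S$ has full column rank, so its range equals that of $[\Theta_1,\Theta_2]$ and contains the columns of $\bar P+\Delta_2$. On this range, $I-SS^\top$ has norm $\|S^\top S-I\|_2$. Therefore
\begin{align*}
\|\bar P-\tilde Q\tilde Q^\top\bar P\|\le\bigl(\chi+\mathcal O(\delta_0)\bigr)\|P\|.
\end{align*}
The rounding error in $T$ is at most $\gamma_{n+s}\|\tilde Q\|\|P\|$. This gives the second inequality of (E3) with $\delta=\mathcal O(nd^{3/2}\uu)$.

\emph{Model (E5).} Remove the zero rows of $Z$, and set the corresponding rows of $\Omega$ to zero. Compute a thin SVD of the remaining matrix in extended precision, so that (E4) and (E5) hold with $\uu$ in place of $\delta$. For a normwise backward stable method, it suffices to use the unit roundoff $\uu\min_i\|\bm e_i^\top Z\|/\|Z\|$ divided by a polynomial in $d$, where the minimum is over the nonzero rows.

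Now round $\Omega$ and $\Sigma V^\top$ to working precision. This changes each entry of $\Omega$ and of $V$ by a relative amount of at most $\uu$. Before rounding, row $i$ of $\Omega\Sigma$ has norm $(1+\mathcal O(\uu))\|\bm e_i^\top Z\|$. Thus (E4) and (E5) hold after rounding with $\delta=\mathcal O(\sqrt d\,\uu)$. Only a matrix of order at most $d$ is treated in extended precision.

In working precision, the natural choice is the one-sided Jacobi method \cite{DV92} with rotations applied from the right, since these act on each row of $Z$ separately. Its value of $\delta$ depends on the number of rotations performed, and our results do not rely on it.

\begin{thebibliography}{99}

\bibitem{AIM22} K.~Aihara, A.~Imakura, and K.~Morikuni, \emph{Cross-interactive residual smoothing for global and block Lanczos-type solvers for linear systems with multiple right-hand sides}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1308--1330.

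\bibitem{AIM24} K.~Aihara, A.~Imakura, and K.~Morikuni, \emph{Block cross-interactive residual smoothing for Lanczos-type solvers for linear systems with multiple right-hand sides}, arXiv:2412.19488, 2024.

\bibitem{AKI19} K.~Aihara, R.~Komeyama, and E.~Ishiwata, \emph{Variants of residual smoothing with a small residual gap}, BIT, 59 (2019), pp.~565--584.

\bibitem{BCM25} T.~Bake, E.~Carson, and Y.~Ma, \emph{Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm}, arXiv:2510.11379, 2025.

\bibitem{BX08} R.~Byers and H.~Xu, \emph{A new scaling for Newton's iteration for the polar decomposition and its backward stability}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~822--843.

\bibitem{CD14} E.~Carson and J.~Demmel, \emph{A residual replacement strategy for improving the maximum attainable accuracy of $s$-step Krylov subspace methods}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~22--43.

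\bibitem{Chan84} T.~F.~Chan, \emph{Deflation techniques and block-elimination algorithms for solving bordered singular systems}, SIAM J. Sci. Statist. Comput., 5 (1984), pp.~121--134.

\bibitem{Ch26} T.~Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.

\bibitem{Co66} S.~D.~Conte, \emph{The numerical solution of linear boundary value problems}, SIAM Rev., 8 (1966), pp.~309--321.

\bibitem{DV92} J.~Demmel and K.~Veseli\'c, \emph{Jacobi's method is more accurate than QR}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1204--1245.

\bibitem{Du01} A.~A.~Dubrulle, \emph{Retooling the method of block conjugate gradients}, Electron. Trans. Numer. Anal., 12 (2001), pp.~216--233.

\bibitem{DSYG18} J.~A.~Duersch, M.~Shao, C.~Yang, and M.~Gu, \emph{A robust and efficient implementation of LOBPCG}, SIAM J. Sci. Comput., 40 (2018), pp.~C655--C676.

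\bibitem{EJS03} A.~El~Guennouni, K.~Jbilou, and H.~Sadok, \emph{A block version of BiCGSTAB for linear systems with multiple right-hand sides}, Electron. Trans. Numer. Anal., 16 (2003), pp.~129--142.

\bibitem{EGN25} E.~N.~Epperly, A.~Greenbaum, and Y.~Nakatsukasa, \emph{Stable algorithms for general linear systems by preconditioning the normal equations}, arXiv:2502.17767, 2025.

\bibitem{Gov91} W.~Govaerts, \emph{Stable solvers and block elimination for bordered systems}, SIAM J. Matrix Anal. Appl., 12 (1991), pp.~469--483.

\bibitem{GP93} W.~Govaerts and J.~D.~Pryce, \emph{Mixed block elimination for linear systems with wider borders}, IMA J. Numer. Anal., 13 (1993), pp.~161--180.

\bibitem{Gr97} A.~Greenbaum, \emph{Estimating the attainable accuracy of recursively computed residual methods}, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~535--551.

\bibitem{GR01} M.~H.~Gutknecht and M.~Rozlo\v{z}n\'{\i}k, \emph{Residual smoothing techniques: do they improve the limiting accuracy of iterative solvers?}, BIT, 41 (2001), pp.~86--114.

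\bibitem{GS00} M.~H.~Gutknecht and Z.~Strako\v{s}, \emph{Accuracy of two three-term and three two-term recurrences for Krylov space solvers}, SIAM J. Matrix Anal. Appl., 22 (2000), pp.~213--229.

\bibitem{HL06} U.~Hetmaniuk and R.~Lehoucq, \emph{Basis selection in LOBPCG}, J. Comput. Phys., 218 (2006), pp.~324--332.

\bibitem{HH92} D.~J.~Higham and N.~J.~Higham, \emph{Componentwise perturbation theory for linear systems with multiple right-hand sides}, Linear Algebra Appl., 174 (1992), pp.~111--129.

\bibitem{Hi02} N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{Jb99} K.~Jbilou, \emph{Smoothing iterative block methods for linear systems with multiple right-hand sides}, J. Comput. Appl. Math., 107 (1999), pp.~97--109.

\bibitem{KS97} E.~M.~Kasenally and V.~Simoncini, \emph{Analysis of a minimum perturbation algorithm for nonsymmetric linear systems}, SIAM J. Numer. Anal., 34 (1997), pp.~48--66.

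\bibitem{OL80} D.~P.~O'Leary, \emph{The block conjugate gradient algorithm and related methods}, Linear Algebra Appl., 29 (1980), pp.~293--322.

\bibitem{SV96} G.~L.~G.~Sleijpen and H.~A.~van der Vorst, \emph{Reliable updated residuals in hybrid Bi-CG methods}, Computing, 56 (1996), pp.~141--163.

\bibitem{St95} G.~W.~Stewart, \emph{On graded QR decompositions of products of matrices}, Electron. Trans. Numer. Anal., 3 (1995), pp.~39--49.

\bibitem{VY00} H.~A.~van der Vorst and Q.~Ye, \emph{Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals}, SIAM J. Sci. Comput., 22 (2000), pp.~835--852.

\end{thebibliography}

\end{document}
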